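\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\def\xx{{\bm x}}\def\yy{{\bm y}}\def\zz{{\bm z}}\def\uu{{\bm u}}
\def\vv{{\bm v}}\def\qq{{\bm q}}\def\ee{{\bm e}}\def\oo{{\bm\omega}}
\def\AA{{\bm A}}\def\BB{{\bm B}}\def\CC{{\bm C}}
\def\QQ{{\bm Q}}\def\UU{{\bm U}}\def\ZZ{{\bm Z}}
\def\RR{\mathbb R}\def\EE{\mathbb E}
\def\cH{\mathcal H}\def\cP{\mathcal P}\def\cD{\mathcal D}
\def\eps{\varepsilon}

\begin{document}

\title{Halting Time Beyond Quadratics:\\ Exact Average-case Rates at the Separability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
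On random quadratic problems, average-case convergence rates can be read off from the spectrum of the Hessian. We compute such rates for two non-quadratic objectives, the logistic and squared hinge losses, when the ratio of features to samples is at or near the value where the data become linearly separable. At this threshold, gradient descent on logistic regression has squared gradient norm asymptotic to an explicit multiple of $\log\log k/(k\log^{3/2}k)$, and its loss decays only like $\log\log k/\sqrt{\log k}$. Nesterov's method lowers this loss by a factor of exactly $\sqrt2$, and no gradient-based method gains more than a constant factor. For the squared hinge, the squared gradient norm is asymptotic to an explicit multiple of $k^{-4/3}$. We also find the halting time, with its constant, across the critical window. All the formulas are universal over i.i.d.\ features with four moments. They come from a reduction that holds for every smooth convex classification loss: near the threshold, gradient descent is asymptotically a gradient flow in one dimension.
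\end{abstract}

\section{Introduction}

How many iterations does gradient descent (GD) need on a typical large problem? Paquette, van Merri\"enboer, Paquette and Pedregosa \cite{PvMPP} answered this question for least squares with $d$ features and $n$ samples. As $d/n\to r$, the halting time converges to a constant that does not depend on the law of the features. The constant is found by integrating a residual polynomial against the Mar\v{c}enko--Pastur law. The problem is hardest at $r=1$, where with noisy targets the squared gradient norm of GD has order $k^{-3/2}$.

Their simulations suggest that the halting time is also predictable for logistic regression, which has neither residual polynomials nor a fixed Hessian. State evolution now describes any fixed number of iterations on such problems \cite{CMW,CCM,Han}. That description is a recursion which remembers the whole trajectory, and it does not display a rate. To our knowledge, no sharp rate has been derived from it for a non-quadratic convex objective at its critical ratio.

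We derive these rates for binary classification. Here the critical ratio is the separability threshold $r_c$ of Cover \cite{Cover} and Cand\`es and Sur \cite{CS}. Table~\ref{tab} shows the outcome. Neither objective has the exponent of least squares, and the two differ from each other.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Quantity}&\textbf{Logistic}&\textbf{Squared hinge}\\
\midrule
GD&Gradient&$g_k^2\sim\Lambda(k)/(2\alpha k\log k)$&$g_k^2\sim a^{2/3}(3\alpha k)^{-4/3}$\\
&Loss&$f_k\sim\Lambda(k)$&$f_k-f_*\sim a^{2/3}(3\alpha k)^{-1/3}$\\
&Norm&$\rho_k^2\sim2\alpha k\Lambda(k)/\log k$&$\rho_k\sim(3a\alpha k)^{1/3}$\\
&Training error&$k^{-1/8+o(1)}$&$\Pr(W>1/c_*)+o(1)$\\
\midrule
Nesterov&Loss&$f_k\sim\Lambda(k)/\sqrt2$&$f_k-f_*\asymp k^{-2/3}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Average-case rates at the separability threshold.} The numbers $f_k,g_k,\rho_k$ are the limits of $f(\xx_k),\|\nabla f(\xx_k)\|,\|\xx_k\|$ as $d\to\infty$. The step size is $\alpha$, and $\Lambda(k)=\frac m2\log\log k/\sqrt{\log k}$. The constants are defined in \eqref{eq:W} and \eqref{eq:constants}.}
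\label{tab}
\end{table}

\paragraph{Notation.} Vectors and matrices are in boldface. For a random variable, $\|\cdot\|$ is the $L^2$ norm. We put $z_\pm=\max\{\pm z,0\}$ and $\sigma(z)=1/(1+e^{-z})$, and $\varphi$ is the standard normal density. We write $\sim$ when a ratio tends to one, and $\asymp$ when it stays between positive constants. The constant $C$ may change between lines.

\subsection{Main results}

For a data matrix $\AA\in\RR^{n\times d}$ and a loss $\ell$, the objective is
\begin{equation}\label{eq:problem}
f(\xx)=\frac1n\sum_{i=1}^n\ell\big((\BB\xx)_i\big),\qquad
\BB=\operatorname{diag}(\yy)\AA,\qquad
\yy=\operatorname{sign}(\AA\widetilde\xx+\bm\eta).
\end{equation}
The signal $\widetilde\xx$ has norm tending to $R\ge0$, and $\bm\eta$ is logistic noise. Section~\ref{sec:setting} gives the precise assumptions, which are in force throughout. Our two examples are the logistic loss $\ell(z)=\log(1+e^{-z})$ and the squared hinge $\ell(z)=\frac12(1-z)_+^2$.

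A \emph{gradient-based method} starts at $\xx_0=\bm0$. Its $k$-th iterate is a linear combination of $k$ gradients, each evaluated at a linear combination of the earlier ones. The coefficients are constants or continuous functions of $\|\AA\|_{\rm op}^2/n$. The halting time is $T_\eps=\inf\{k>0:\|\nabla f(\xx_k)\|^2\le\eps\}$.

The first statement follows quickly from known universality results. It defines the quantities that we go on to compute.

\begin{theorem}[Halting time universality]\label{thm:univ}
For every gradient-based method and every $k$, the variables $f(\xx_k)$, $\|\nabla f(\xx_k)\|$ and $\|\xx_k\|$ converge in probability as $d\to\infty$. Their limits $f_k,g_k,\rho_k$ depend only on the method, $\ell$, $r$ and $R$. If $\tau_\eps=\inf\{k>0:g_k^2\le\eps\}$ is finite and no $g_k^2$ equals $\eps$, then $\Pr(T_\eps=\tau_\eps)\to1$.
\end{theorem}

Let $V$ have density $2\sigma(Rv)\varphi(v)$, and let $Z$ be an independent standard normal. The separability threshold \cite{CS} is
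\[
r_c=\min_{b\in\RR}\EE(Z-bV)_+^2 .
\]
With $b_*$ the minimizer, set
\begin{equation}\label{eq:W}
(\gamma,\beta)=\frac{(b_*,1)}{\sqrt{1+b_*^2}},\qquad W=\beta Z-\gamma V,\qquad m=\EE W_+,\qquad \Lambda(k)=\frac{m\log\log k}{2\sqrt{\log k}} .
\end{equation}
For the squared hinge we also need
\begin{equation}\label{eq:constants}
c_*=\frac m{r_c\beta^2},\qquad f_*=\frac{c_*m}2,\qquad
a=\frac{c_*}2\left(r_c-c_*m-\frac{(\EE V1_{W>0})^2}{\EE V^21_{W>0}}\right)>0 .
\end{equation}
With random labels ($R=0$) we have $r_c=\frac12$, $W=Z$, $m=(2\pi)^{-1/2}$, $f_*=\frac1{2\pi}$ and $a=m(\frac12-\frac1\pi)$.

\begin{theorem}[Average-case rates at the threshold]\label{thm:rates}
Let $r=r_c$. Every entry of Table~\ref{tab} holds as $k\to\infty$. In particular, GD on logistic regression satisfies
\[
\boxed{\ g_k^2\sim\frac m{4\alpha}\,\frac{\log\log k}{k(\log k)^{3/2}}\ }
\]
For the logistic loss, moreover, $f_k\ge(1-o(1))\Lambda(k)/\sqrt8$ uniformly over all gradient-based methods.
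\end{theorem}

The entries for the training error describe the fraction of misclassified samples, with probability tending to one as $d\to\infty$ for each large $k$. Next we let $r$ move away from $r_c$. For $\lambda<1$ and $q\in\{1,2\}$, define
\[
\Phi_q(\lambda)=\int_0^{(1-\lambda)^{-1/q}}\frac{\mathrm d\rho}{\rho^{-q}+\lambda}.
\]

\begin{theorem}[Halting time across the critical window]\label{thm:window}
Consider GD, and let $\eps\to0$ and $r\to r_c$ together. Let $\lambda\in\RR\setminus\{1\}$.
\begin{enumerate}
\item[(a)] For the logistic loss, if $\dfrac{\beta^2(r-r_c)}{2\sqrt{\eps\log(1/\eps)}}\to\lambda$, then
\[
\alpha\tau_\eps\sim\frac{\Lambda(1/\eps)}{\eps}\times
\begin{cases}\Phi_1(\lambda)/\log(1/\eps),&\lambda<1,\\ \lambda^{-2},&\lambda>1.\end{cases}
\]
\item[(b)] For the squared hinge, if $\dfrac{m(r-r_c)}{2r_c\sqrt\eps}\to\lambda$, then
\[
\alpha\tau_\eps\sim
\begin{cases}\sqrt a\,\Phi_2(\lambda)\,\eps^{-3/4},&\lambda<1,\\ 2f_*\,\lambda^{-2}(\log\lambda)\,\eps^{-1},&\lambda>1.\end{cases}
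\]
\end{enumerate}
\end{theorem}

\subsubsection{A replacement for residual polynomials}

The results for GD are instances of a theorem about general losses. Let $H(u)=\inf_z\{\ell(z)+uz\}$. For a square-integrable $u\ge0$ defined jointly with $(V,Z)$, put
\[
N_r(u)=\sqrt{(\EE uV)^2+\big(\sqrt r\|u\|-\EE uZ\big)_+^2}.
\]
For $g,\rho>0$ define
\begin{equation}\label{eq:profile}
\cD_r(g)=\sup\{\EE H(u):N_r(u)\le g\},\qquad \cP_r(\rho)=\sup_{g>0}\{\cD_r(g)-g\rho\}.
\end{equation}
We call $\cP_r$ the \emph{profile}. It is the least limiting loss that can be reached with norm at most $\rho$ (Proposition~\ref{prop:profile}).

\begin{theorem}[Reduction to one dimension]\label{thm:reduction}
Let $\ell$ be any loss satisfying Assumption~\ref{as:loss}. Consider a sequence of ratios $r\to r_c$, positive units $\hat\rho\to\infty$ and $\hat g\to0$, and offsets $\hat f\in\RR$. Suppose that
\begin{equation}\label{eq:hyp}
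\frac{\cP_r(\hat\rho\rho)-\hat f}{\hat g\hat\rho}\longrightarrow P(\rho)\qquad\text{for all }\rho>0,
\end{equation}
where $P$ is finite and not constant. Let $\varrho$ be the gradient flow $\varrho'=-P'(\varrho)$ started from $\varrho(0)=0$. If $\alpha k\hat g/\hat\rho\to t>0$, then GD satisfies
\[
\frac{\rho_k}{\hat\rho}\to\varrho(t),\qquad
\frac{f_k-\hat f}{\hat g\hat\rho}\to P(\varrho(t)),\qquad
\frac{g_k}{\hat g}\to\varrho'(t).
\]
The last limit holds whenever $\varrho$ is differentiable at $t$.
\end{theorem}

Near the threshold, all points of large norm and bounded loss that an algorithm can reach are almost parallel. Convexity then determines the speed at which GD moves along their common ray.

\subsection{Comparison with the worst case and with least squares}

Bounds in terms of the distance to a minimizer give no information at $r_c$, since $\rho_k\to\infty$. The worst-case bound that remains is $g_k^2\le\ell(0)/(\alpha k)$, which gives $\tau_\eps=O(1/\eps)$. For least squares the average case improves on this by a power of $k$ at every ratio. For logistic regression at $r_c$ the improvement is only logarithmic. At any fixed $r\ne r_c$, both of our losses have $g_k^2=O(k^{-2}\log^2k)$; see Remark~\ref{rem:off}.

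Theorem~\ref{thm:window} also shows that the slowest instances lie slightly inside the separable phase. For $\lambda>1$ the gradient stays above the tolerance on a long plateau, and the squared hinge reaches the worst-case order $1/\eps$. On the other side, $\Phi_q(\lambda)\sim q^{-1}|\lambda|^{-1-1/q}\log|\lambda|$ as $\lambda\to-\infty$. This corresponds to linear convergence, with relaxation time of order $(r_c-r)^{-3/2}$ for the squared hinge and $(r_c-r)^{-2}$, up to logarithms, for the logistic loss.

As in \cite{PvMPP}, the limit $d\to\infty$ is taken first. We do not treat the boundary case $\lambda=1$ or the gradient norm of Nesterov's method, and we do not claim that the constant $\sqrt8$ is sharp.

\paragraph{Related work.} Average-case rates on quadratics are developed in \cite{PS,PvMPP,Cunha}, and halting times of Krylov methods in \cite{DT,PT}. The logistic experiments of \cite{PvMPP} use targets in $(0,1)$. We use binary labels, which give rise to the separability transition. The location of that transition and the behavior of minimizers on either side are studied in \cite{Cover,Gardner,CS,SC,SAH,MRSY}. Formula \eqref{eq:profile} is a dual form of the variational formulas of that literature, and we do not regard it as new.

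For a fixed data set, the long-time behavior of GD on classification losses is described in \cite{Soudry,JT}. Ji, Dud\'ik, Schapire and Telgarsky \cite{JDST} show that GD and the regularization path have the same limiting direction, which is the closest precedent for Theorem~\ref{thm:reduction}. These results send $k\to\infty$ first, and their rates involve margins or curvatures that degenerate at $r_c$. Critical slowing down of the perceptron has been studied numerically and by methods of statistical physics in \cite{HI,MZ}, and for logistic regression near separability in \cite{BLB}.

We borrow three tools. The first is Gaussian conditioning, due in this context to Bolthausen \cite{Bolt} and Bayati and Montanari \cite{BM}. It writes the margins as a Gaussian field plus an adapted correction of bounded size, a structure that also underlies the reachability results in \cite{MZh,HSS}. The second is Han's universality theorem \cite{Han}. The third is the classical passage to the limit in the variational inequality of a convex gradient flow \cite{Attouch,AGS}.

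\medskip
Section~\ref{sec:setting} sets out the model. Section~\ref{sec:limit} constructs a deterministic limit of $f$ and proves Theorem~\ref{thm:univ}. Section~\ref{sec:oned} proves the reduction, and Section~\ref{sec:rates} derives the rates of GD from it. Appendix~\ref{app} treats the other methods.

\section{Problem setting}\label{sec:setting}

\begin{assumption}[Data, signal and noise]\label{as:data}
The entries of $\AA$ are i.i.d.\ from a fixed law with mean $0$, variance $1$ and finite fourth moment, and $d/n\to r\in(0,\infty)$. The signal is deterministic, with $\|\widetilde\xx\|\to R$ and $\|\widetilde\xx\|_\infty\le d^{-1/2}\log d$. The entries of $\bm\eta$ are i.i.d.\ with distribution function $\sigma$ and are independent of $\AA$.
\end{assumption}

Thus $y_i=1$ with conditional probability $\sigma((\AA\widetilde\xx)_i)$. A Gaussian signal is covered by conditioning on it.

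\begin{assumption}[Loss]\label{as:loss}
The loss $\ell:\RR\to[0,\infty)$ is convex and nonincreasing, $\ell'$ is $L_\ell$-Lipschitz, and $\ell'(0)<0$.
\end{assumption}

By convex duality,
\begin{equation}\label{eq:fenchel}
\ell(z)\ge H(u)-uz\quad\text{for }u\ge0,\qquad\text{with equality at }u=-\ell'(z).
\end{equation}
For the logistic loss, $H(u)=-u\log u-(1-u)\log(1-u)$ on $[0,1]$ and $H=-\infty$ beyond $1$. For the squared hinge, $H(u)=u-u^2/2$.

Since $\|\AA\|_{\rm op}/\sqrt n\to1+\sqrt r$ \cite[Theorem 5.8]{BS}, the gradient of $f$ is asymptotically $L$-Lipschitz with $L=L_\ell(1+\sqrt r)^2$. GD and Nesterov's method use a step size $\alpha\in(0,1/L]$ that depends continuously on $r$. We write $\delta=r-r_c$.

\begin{lemma}[Properties of the threshold]\label{lem:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] $\EE VW_+=0$, $\|W_+\|^2=r_c\beta^2$ and $\Pr(W>0)=r_c$.
\item[(b)] For a unit vector $(\gamma',\beta')$ with $\beta'\ge0$,
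\[
\Gamma(\gamma',\beta'):=\EE(\beta'Z-\gamma'V)_+^2-r_c\beta'^2\ge C^{-1}\|(\gamma',\beta')-(\gamma,\beta)\|^2 .
\]
\item[(c)] Each such $\beta'Z-\gamma'V$ has density at most $2\varphi$. The density $p$ of $W$ satisfies $|(\log p)'(w)+w|\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $b\mapsto\EE(Z-bV)_+^2$ is coercive and has positive second derivative. Its minimizer is therefore unique and nondegenerate. Since also $\Gamma(\pm1,0)>0$, compactness gives (b). Stationarity gives $\EE VW_+=0$. Hence $r_c\beta^2=\EE WW_+=\beta\,\EE ZW_+=\beta^2\Pr(W>0)$ by Gaussian integration by parts. Finally, a rotation of the $(V,Z)$ plane shows that $\beta'Z-\gamma'V$ has density $2\varphi(w)\,\EE\sigma(R(\beta'Z-\gamma'w))$. Part (c) follows because $0\le\sigma'\le\sigma\le1$.
\end{proof}

\section{From optimization to a limiting objective}\label{sec:limit}

\subsection{Universality}

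An \emph{expression} is a formula built from $\bm0$ in finitely many steps, each of which takes a linear combination with fixed coefficients or applies $\nabla f$. For every $d$ it defines a random vector in $\RR^d$.

We rely on the following known result. A \emph{program} is a finite sequence of vectors that starts from $\widetilde\xx$ and $\bm\eta$. Each new vector is a linear combination of earlier vectors in $\RR^d$, a product $\AA\xx$ or $\AA^T\uu/n$, or a Lipschitz function applied row by row to earlier vectors in $\RR^n$.

\begin{theorem}[State evolution \cite{CMW} and its universality {\cite[Theorem 2.2]{Han}}]\label{thm:known}
Suppose that the entries of $\AA$ are also sub-Gaussian. For any program, the inner products of its vectors in $\RR^d$ converge in probability. The empirical law of the rows of its vectors in $\RR^n$ converges in probability in the Wasserstein-$2$ metric. The limits are deterministic and depend only on the program, $r$ and $R$.
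\end{theorem}

For Gaussian $\AA$ one may rotate $\widetilde\xx$ so that its coordinates are equal, and the statement is then the usual state evolution. Han's theorem, applied to the symmetrization of $\AA$, says that pseudo-Lipschitz averages over the rows change by $o(1)$ in probability when the entries are replaced by sub-Gaussian ones with the same variances. It allows initial vectors with polylogarithmic entries, such as $\sqrt d\,\widetilde\xx$ and $\bm\eta$.

\begin{proposition}\label{prop:limits}
For finitely many expressions $\xx$, the inner products converge in probability. So does the joint empirical law of the margins $\BB\xx$, in the Wasserstein-$2$ metric. The limits are deterministic and depend only on the expressions, $\ell$, $r$ and $R$.
\end{proposition}

\begin{proof}
We have $\nabla f(\xx)=\AA^T\phi(\AA\xx,\yy)/n$ with $\phi(z,y)=y\ell'(yz)$. For $y,y'\in\{\pm1\}$,
\begin{equation}\label{eq:stable}
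|\phi(z,y)-\phi(z',y')|\le C|z-z'|+C(1+|z'|)1_{y\ne y'}.
\end{equation}
The same bound holds for the map $(z,y)\mapsto yz$ that produces the margins.

First let the entries be sub-Gaussian. We claim that for each expression and each $\kappa>0$, some program reproduces the expression up to error $\kappa$ with probability tending to one, whatever the sub-Gaussian law. Suppose that the program vector $\xx'$ approximates $\xx$. Replace $\phi(z,\operatorname{sign}w)$ by a Lipschitz function, bounded by $C(1+|z|)$, that agrees with it when $|z|\le1/\kappa'$ and $|w|\ge\kappa'$. The entries of $\AA\xx'$ are asymptotically uniformly square-integrable by Theorem~\ref{thm:known}. The noise has bounded density, so a fraction $O(\kappa')$ of the entries of $\AA\widetilde\xx+\bm\eta$ lie in $(-\kappa',\kappa')$. The mean-square error of the replacement therefore vanishes as $\kappa'\to0$. Since $\|\AA\|_{\rm op}=O(\sqrt n)$, the claim passes from $\xx$ to $\nabla f(\xx)$, and it follows by induction. The margins are approximated in the same way. Letting $\kappa\to0$ proves the proposition in this case.

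In general, truncate and standardize the entries. By \cite[Theorem 5.8]{BS}, this gives a matrix $\AA'$ with bounded entries and $\|\AA-\AA'\|_{\rm op}\le\kappa\sqrt n$ with probability tending to one. A fraction $O(\kappa)$ of the labels change. Apply \eqref{eq:stable} inductively, taking $z'$ from the truncated problem. The limiting law of $|z'|$ does not depend on $\kappa$, so the discrepancy between the two problems vanishes as $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Because $\nabla f$ has bounded Lipschitz constant, replacing the coefficients of the method by their limits changes $\xx_k$ by $o(1)$ in probability. Proposition~\ref{prop:limits} then gives the three limits. The event $\{T_\eps=\tau_\eps\}$ is implied by finitely many strict inequalities that hold in the limit.
\end{proof}

The limiting inner product is a positive semidefinite form on expressions. Let $\cH$ be the Hilbert space obtained by taking the quotient by its kernel and completing. The inequalities
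\[
0\le f(\xx')-f(\xx)-\langle\nabla f(\xx),\xx'-\xx\rangle\le\tfrac L2\|\xx'-\xx\|^2,\qquad
\|\nabla f(\xx')-\nabla f(\xx)\|\le L\|\xx'-\xx\|
\]
hold in the limit. Hence the limit of $f$ extends to a convex $L$-smooth function $\bar f\ge0$ on $\cH$, whose gradient at an expression $\xx$ is the expression $\nabla f(\xx)$. The numbers $f_k,g_k,\rho_k$ are obtained by running the method on the deterministic function $\bar f$. From now on, norms of expressions are taken in $\cH$.

\subsection{A representation of the margins}

\begin{lemma}\label{lem:rep}
Consider expressions that are jointly computed with $k$ gradient evaluations. There are random variables $V,U_1,Z_1,\dots,U_k,Z_k$ and an upper triangular matrix $\bm\Theta\in\RR^{k\times k}$ with $\|\bm\Theta\|_{\rm op}\le\sqrt r$ such that the following hold.
\begin{enumerate}
\item[(a)] The variables $Z_j,\dots,Z_k$ are i.i.d.\ standard normal and independent of $\mathcal F_j=\sigma(V,U_1,Z_1,\dots,Z_{j-1},U_j)$. Also $\|\sum_ib_iU_i\|\le\|\bm b\|$ for all $\bm b\in\RR^k$.
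\item[(b)] The expressions $\xx$ have linear isometric coordinates $(\omega_0,\oo)\in\RR\times\RR^k$. The limiting law of $\BB\xx$ is that of $M_\xx=U_\xx-W_\xx$, where
\[
W_\xx=-\omega_0V-\sum_i\omega_iZ_i,\qquad U_\xx=\sum_i(\bm\Theta\oo)_iU_i .
\]
In particular $\|U_\xx\|\le\sqrt r\|\oo\|$.
\item[(c)] If $\nabla f(\xx)$ is one of the $k$ gradients and $u=-\ell'(M_\xx)$, then
\[
N_r(u)\le\|\nabla\bar f(\xx)\|,\qquad \EE H(u)=\bar f(\xx)-\langle\nabla\bar f(\xx),\xx\rangle .
\]
Here $N_r$ is evaluated with $Z$ a suitable unit linear combination of the $Z_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:limits} we may take $\AA$ Gaussian. Let $\ee$ be the direction of $\widetilde\xx$, or any unit vector if $\widetilde\xx=\bm0$. Then $\BB=\vv\ee^T+\CC$, where $\vv$ has i.i.d.\ entries whose law tends to that of $V$, and $\CC$ is an independent standard Gaussian matrix on $\ee^\perp$.

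Reveal $\vv$, and then evaluate the gradients in order. At the $j$-th evaluation point $\xx$, extend $\uu_1,\dots,\uu_{j-1}$ by $\uu_j$ to an orthonormal family whose span contains $\ell'(\BB\xx)$, and reveal $\CC^T\uu_j$. Then extend $\ee,\qq_1,\dots,\qq_{j-1}$ by $\qq_j$ to an orthonormal family whose span contains $\nabla f(\xx)$, and reveal $\CC\qq_j$. At every stage the unrevealed block of $\CC$ is conditionally standard Gaussian. Therefore
\[
\CC^T\uu_j=\bm\xi_j+\sum_{i<j}\qq_i\big(\langle\zz_i,\uu_j\rangle-\langle\bm\xi_j,\qq_i\rangle\big),\qquad
\CC\qq_j=\zz_j+\sum_{i\le j}\uu_i\big(\langle\bm\xi_i,\qq_j\rangle-\langle\zz_j,\uu_i\rangle\big),
\]
where $\bm\xi_j\in\ee^\perp$ and $\zz_j\in\RR^n$ are standard Gaussian vectors, each independent of all that precedes it. The products $\langle\bm\xi_j,\qq_i\rangle$ for $i<j$ and $\langle\zz_j,\uu_i\rangle$ for $i\le j$ are standard normal. Collecting the vectors as columns of matrices, we obtain
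\begin{equation}\label{eq:cond}
\CC\QQ=\ZZ+\UU\bm\Xi^T\QQ+O(1),\qquad \CC^T\UU=\bm\Xi+\QQ\ZZ^T\UU+O(1),\qquad \bm\Xi^T\bm\Xi/n\to r\bm I
\end{equation}
in probability. The entries of $\bm\Xi^T\QQ/\sqrt n$ below the diagonal tend to zero.

The empirical law of the rows of $(\vv,\sqrt n\uu_1,\zz_1,\dots,\sqrt n\uu_k,\zz_k)$ is tight. Average over the rows a bounded function of the columns preceding $\zz_j$, multiplied by a bounded centered function of $\zz_j$. This average has conditional mean zero and variance $O(1/n)$. Pass to a subsequence along which these averages, for a countable determining family of test functions, and all the limits above converge almost surely. Fix such an outcome. Along a further subsequence, the empirical law, the matrix $\bm\Xi^T\QQ/\sqrt n$ and the coordinates $(\ee^T\xx,\QQ^T\xx)$ converge. Their limits define the random variables, $\bm\Theta$ and $(\omega_0,\oo)$. This proves the independence in (a), and Fatou's lemma gives the norm bound. Part (b) follows from the first identity in \eqref{eq:cond}.

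For (c), let $\uu=-\ell'(\BB\xx)$. The second identity gives
\[
-\nabla f(\xx)=\ee\,\vv^T\uu/n+\bm\Xi\UU^T\uu/n+\QQ\ZZ^T\uu/n+o(1).
\]
The coefficient of $\ee$ tends to $\EE uV$. The other two terms are orthogonal to $\ee$. Their norms tend to $\sqrt r\|u\|$ and to $(\sum_i(\EE uZ_i)^2)^{1/2}$, and the latter equals $\EE uZ$ for a suitable $Z$. The triangle inequality gives the bound on $N_r(u)$. The identity for $\EE H(u)$ is the equality case of \eqref{eq:fenchel}.
\end{proof}

\subsection{The profile}

Conditioning $u$ on $(V,Z)$ does not increase $N_r(u)$ or decrease $\EE H(u)$. In \eqref{eq:profile} we may therefore take $u$ to be a function of $(V,Z)$. The function $\cD_r$ is finite, nondecreasing and concave, and hence continuous on $(0,\infty)$.

\begin{proposition}\label{prop:profile}
For $g,\rho>0$ we have $\cD_r(g)=\min_{\xx\in\cH}\{\bar f(\xx)+g\|\xx\|\}$ and $\cP_r(\rho)=\min_{\|\xx\|\le\rho}\bar f(\xx)$.
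\end{proposition}

\begin{proof}
Given an expression $\xx$, write $W_\xx=\|\oo\|Z-\omega_0V$. If $u=u(V,Z)$ has $N_r(u)\le g$, then
\[
\EE uM_\xx\le\omega_0\,\EE uV+\|\oo\|\big(\sqrt r\|u\|-\EE uZ\big)\le g\|\xx\|.
\]
So $\bar f(\xx)+g\|\xx\|\ge\EE H(u)$ by \eqref{eq:fenchel}. By density, the minimum is at least $\cD_r(g)$.

Conversely, a minimizer $\xx$ exists by convexity and coercivity. It satisfies $\|\nabla\bar f(\xx)\|\le g$ and $g\|\xx\|=-\langle\nabla\bar f(\xx),\xx\rangle$. Apply Lemma~\ref{lem:rep}(c) to expressions converging to $\xx$. By continuity of $\cD_r$, the minimum is at most $\cD_r(g)$. The formula for $\cP_r$ follows by Lagrangian duality.
\end{proof}

\section{Gradient descent is almost one-dimensional}\label{sec:oned}

\subsection{Alignment of the sublevel set}

To classify nearly every sample correctly, the correction $U_\xx$ must essentially dominate $(W_\xx)_+$. At the threshold this uses up the whole budget $\|U_\xx\|\le\sqrt r\|\oo\|$, so $U_\xx$ is almost determined.

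\begin{lemma}\label{lem:slack}
Let $\xx$ be an expression of unit norm with $\bar f(\rho\xx)\le2\ell(0)$ for some $\rho\ge2$. Put $S=U_\xx-(W_\xx)_+$. Then
\[
\Gamma(\omega_0,\|\oo\|)+\tfrac12\|S\|^2\le\delta\|\oo\|^2+C\,\frac{\log\rho}\rho .
\]
\end{lemma}

\begin{proof}
On $\{W_\xx>0\}$ we have $S=M_\xx$. Expanding $\|(W_\xx)_++S\|^2\le r\|\oo\|^2$ therefore gives
\[
\Gamma(\omega_0,\|\oo\|)+\|S\|^2\le\delta\|\oo\|^2+2\,\EE(M_\xx)_-(W_\xx)_+ .
\]
Since $\ell(z)\ge|\ell'(0)|z_-$, we have $\EE(M_\xx)_-\le C/\rho$. Split the last expectation at $W_\xx=2\sqrt{\log\rho}$. The lower part is at most $C\sqrt{\log\rho}/\rho$. By Cauchy--Schwarz and Lemma~\ref{lem:threshold}(c), the upper part is at most $C\|S\|/\sqrt\rho\le\frac14\|S\|^2+C^2/\rho$.
\end{proof}

The map $\xx\mapsto U_\xx$ is linear, while $\xx\mapsto(W_\xx)_+$ is not. This forces the two to agree along only one ray.

\begin{proposition}[Alignment]\label{prop:align}
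Let $r\to r_c$, and let $\xx,\xx'\in\cH$ satisfy $\bar f\le\ell(0)$ and have norms tending to infinity. Then $\big\|\xx/\|\xx\|-\xx'/\|\xx'\|\big\|\to0$.
\end{proposition}

\begin{proof}
By density we may assume that the points are expressions with $\bar f\le2\ell(0)$. Normalize them and represent them jointly by Lemma~\ref{lem:rep}. Lemmas~\ref{lem:slack} and \ref{lem:threshold}(b) show that $(\omega_0,\|\oo\|)\to(\gamma,\beta)$ and $\|U_\xx-(W_\xx)_+\|\to0$, and likewise for $\xx'$. It remains to show that every limit point $q$ of $\langle\oo,\oo'\rangle/\beta^2$ equals $1$.

Let $W'=\beta Z'-\gamma V$, where $Z,Z'$ are standard normals with correlation $q$, independent of $V$. Put $\Upsilon(q)=\EE W_+W'_+$. Taking the limit in $\|U_\xx+U_{\xx'}\|^2\le r\|\oo+\oo'\|^2$ gives
\[
\Upsilon(q)\le r_c\beta^2q .
\]
On the other hand $\Upsilon(1)=r_c\beta^2$. For $|q|<1$, Gaussian integration by parts gives
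\[
\Upsilon'(q)=\beta^2\Pr(W>0,W'>0)<\beta^2\Pr(W>0)=r_c\beta^2 .
\]
Thus $\Upsilon(q)>r_c\beta^2q$ for every $q<1$, and so $q=1$.
\end{proof}

\subsection{Convergence to the scalar flow}

We record some standard facts about GD, in the form needed below.

\begin{lemma}\label{lem:gd}
Run GD with step size $\alpha\le1/L$ on a convex $L$-smooth function $F$ on a Hilbert space, and put $g_k=\|\nabla F(\xx_k)\|$. Then $g_k$ is nonincreasing and $F(\xx_k)-F(\xx_{k+1})\ge\alpha g_{k+1}^2$. For every $\zz$ and all $l>k$,
\begin{gather}
\|\xx_{k+1}-\zz\|^2\le\|\xx_k-\zz\|^2+2\alpha\big(F(\zz)-F(\xx_{k+1})\big),\label{eq:evi}\\
\alpha(l-k-1)g_l\le\|\xx_l-\xx_k\|\le\alpha(l-k)g_k.\label{eq:chord}
\end{gather}
\end{lemma}

\begin{proof}
Cocoercivity of the gradient gives $\langle\nabla F(\xx_k),\nabla F(\xx_{k+1})\rangle\ge g_{k+1}^2$. The first two claims follow, by Cauchy--Schwarz and by convexity respectively. Inequality \eqref{eq:evi} combines convexity with $F(\xx_{k+1})\le F(\xx_k)-\alpha g_k^2/2$. Sum it over the steps from $k$ to $l$ with $\zz=\xx_l$, using $F(\xx_j)-F(\xx_l)\ge\alpha(l-j)g_l^2$. This gives $\alpha^2(l-k)(l-k-1)g_l^2\le\|\xx_l-\xx_k\|^2$. The upper bound in \eqref{eq:chord} is the triangle inequality.
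\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Put $F(\xx)=(\bar f(\hat\rho\xx)-\hat f)/(\hat g\hat\rho)$. The iterates divided by $\hat\rho$ are those of GD on $F$ with step size $\hat\alpha=\alpha\hat g/\hat\rho\to0$, and Lemma~\ref{lem:gd} applies to them. Let $\xx(t)$ be the rescaled iterate with index $\lfloor t/\hat\alpha\rfloor$. All the points used below lie in $\{F\le F(\bm0)\}$. Uniformly on bounded parts of this set, Proposition~\ref{prop:align} gives
\begin{equation}\label{eq:line}
\|\xx-\xx'\|=\big|\|\xx\|-\|\xx'\|\big|+o(1).
\end{equation}

\emph{Comparison points.} The limit $P$ is convex and nonincreasing. Let $\bar b\in(0,\infty]$ be the point where it stops decreasing, and set $P(0)=P(0+)$. For finite $b\in(0,\bar b]$, let $\zz_b$ minimize $F$ on the ball of radius $b$. By Proposition~\ref{prop:profile} and \eqref{eq:hyp}, $F(\zz_b)\to P(b)$. Since $P$ is strictly decreasing on $(0,b]$, also $\|\zz_b\|\to b$.

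\emph{Compactness.} The rescaled profiles are convex, nonincreasing and convergent, so $F(\xx)\ge-C(1+\|\xx\|)$. Summing \eqref{eq:evi} then gives $\|\xx(t)-\zz_b\|\le b+C_b\sqrt t$ on bounded time intervals. As $b$ can be arbitrarily small, $\|\xx(t)\|$ is bounded and is uniformly small near $t=0$. By \eqref{eq:chord}, $\|\nabla F(\xx(t))\|$ is bounded on compact subsets of $(0,\infty)$. Along a subsequence, $\|\xx(t)\|$ therefore converges locally uniformly to a continuous function $\rho(t)$. This function vanishes at $0$ and is locally Lipschitz on $(0,\infty)$.

\emph{Identification of the limit.} We have $\liminf F(\xx(t))\ge P(\rho(t))$. Sum \eqref{eq:evi} with $\zz=\zz_b$, and use \eqref{eq:line} and Fatou's lemma. For $t<t'$ we obtain
\[
(\rho(t')-b)^2\le(\rho(t)-b)^2+2\int_t^{t'}\big(P(b)-P(\rho(s))\big)\,\mathrm ds .
\]
If $\bar b$ is finite, the choice $b=\bar b$ shows that $|\rho-\bar b|$ is nonincreasing, so $\rho\le\bar b$. At almost every time, differentiation gives $\rho'\cdot(\rho-b)\le P(b)-P(\rho)$ for all admissible $b$. Thus $-\rho'$ is a subgradient at $\rho$ of $P$ restricted to $[0,\bar b]$. By monotonicity of subgradients this inclusion has only one solution starting at $0$, and so $\rho=\varrho$.

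\emph{Gradient and loss.} For $0<t<t'$, \eqref{eq:chord} and \eqref{eq:line} give
\[
\limsup\|\nabla F(\xx(t'))\|\le\frac{\varrho(t')-\varrho(t)}{t'-t}\le\liminf\|\nabla F(\xx(t))\| .
\]
Applying this on both sides of a point of differentiability proves the limit of the gradient norm. Finally take $b=\varrho(t)$. By convexity and \eqref{eq:line},
\[
F(\xx(t))\le F(\zz_b)+\|\nabla F(\xx(t))\|\,\|\xx(t)-\zz_b\|\to P(\varrho(t)),
\]
which matches the lower bound. The loss and the gradient norm are monotone in $k$, so the limits hold for all $k$ with $k\hat\alpha\to t$.
\end{proof}

\section{Derivation of the average-case complexity}\label{sec:rates}

We verify \eqref{eq:hyp} through the dual function. Suppose that, for all $g>0$ with at most one exception,
\begin{equation}\label{eq:dualhyp}
\frac{\cD_r(\hat gg)-\hat f}{\hat g\hat\rho}\longrightarrow D(g)\in[-\infty,\infty),
\end{equation}
where $D(g)$ is finite for large $g$ and $D(g)/g\to0$. Then \eqref{eq:hyp} holds with $P(\rho)=\sup_g\{D(g)-g\rho\}$. Indeed, concavity confines the supremum to a bounded range of $g$, and monotonicity lets us approximate it there on a finite grid.

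Throughout this section $\hat g=\sqrt\eps$, and $r$ and $\lambda$ are as in Theorem~\ref{thm:window}. The constraint $N_r(u)\le g$ is easier to handle through
\begin{equation}\label{eq:J}
J(u,c)=\frac{\|u-cW_+\|^2}{2c}+\EE uW_-+\frac{c\beta^2\delta}2,\qquad c>0 .
\end{equation}

\begin{lemma}\label{lem:J}
Let $u\ge0$ be nonzero and let $g>0$.
\begin{enumerate}
\item[(a)] If $N_r(u)\le g$, then $|\EE uV|\le g$, and $J(u,c)\le g$ for $c=\|u\|/(\beta\sqrt r)$.
\item[(b)] If $\EE uV=\gamma g$ and $J(u,c)\le g$ for some $c$, then $N_r(u)\le g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n_1=\EE uV$ and $n_2=\sqrt r\|u\|-\EE uZ$. By Lemma~\ref{lem:threshold}(a), $J(u,c)=\|u\|^2/(2c)+cr\beta^2/2-\EE uW$. Its minimum over $c$ is attained at the value in (a) and equals $\gamma n_1+\beta n_2\le N_r(u)$. In case (b) this gives $n_2\le\beta g$, so $N_r(u)^2\le(\gamma^2+\beta^2)g^2$.
\end{proof}

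To meet the equality in (b), we add a small multiple of $w=\operatorname{sign}(V)1_{1<W<2}$, which has $\EE wV>0$.

\subsection{The logistic loss}

Here $u$ must lie in $[0,1]$, so it cannot equal $cW_+$. The truncation that this forces is the source of the logarithms. Define
\[
u_s=\min\{W_+/s,1\},\qquad \Psi(s)=\EE H(u_s),\qquad Q(s)=\frac{\EE(W-s)_+^2}{2s}.
\]
Lemma~\ref{lem:threshold}(c) gives $\EE(W-s)_+\sim p(s)/s^2$ and $\EE(W-s)_+^2\sim2p(s)/s^3$. Differentiation gives $\Psi'(s)=-s^{-2}\,\EE\big[W\log\frac{s-W}W\,1_{0<W<s}\big]$. Therefore, as $s\to\infty$,
\begin{equation}\label{eq:asym}
(\log Q)'(s)\sim-s,\qquad \Psi'(s)\sim-\frac{m\log s}{s^2},\qquad \Psi(s)\sim\frac{m\log s}s .
\end{equation}
The function $Q$ is decreasing. Define $\hat s$ by $Q(\hat s)=\hat g$, and put $h=\Psi(\hat s)/\hat s^2$. Then
\[
\hat s^2\sim\log(1/\eps),\qquad \Psi(\hat s)\sim\Lambda(1/\eps),\qquad \frac{\beta^2\delta}{2\hat s\hat g}\to\lambda .
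\]

\begin{proposition}\label{prop:logistic}
For fixed $g>0$ with $g\ne\lambda$,
\[
\frac{\cD_r(\hat gg)-\Psi(\hat s)}h\to\begin{cases}\log(g-\lambda),&g>\lambda,\\-\infty,&g<\lambda.\end{cases}
\]
If $\lambda>0$, then also $\cD_r(\hat gg)/\Psi(\hat s)\to\min\{1,g/\lambda\}$.
\end{proposition}

\begin{proof}
Let $0\le u\le1$ be nonzero with $N_r(u)\le\hat gg$, and put $s=\beta\sqrt r/\|u\|\ge\beta\sqrt r$. Pointwise, $(u-W_+/s)^2\ge(u-u_s)^2+(W/s-1)_+^2$. Lemma~\ref{lem:J}(a) therefore gives
\begin{equation}\label{eq:feasible}
Q(s)+\frac s2\|u-u_s\|^2+\frac{\beta^2\delta}{2s}\le\hat gg .
\end{equation}
Hence $Q(s)=O(\hat g\hat s)$, and so $s\ge(1-o(1))\hat s$. Returning to \eqref{eq:feasible}, we find $\|u-u_s\|^2=O(\hat g)$. Since $H$ is $\frac12$-H\"older on $[0,1]$,
\begin{equation}\label{eq:scalar}
\EE H(u)=\Psi(s)+O(\hat g^{1/4}),\qquad \frac{Q(s)}{\hat g}+\frac{\lambda\hat s}s\le g+o(1).
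\end{equation}

Conversely, let $s\asymp\hat s$ satisfy $Q(s)/\hat g+\lambda\hat s/s\le g'$ for a fixed $g'<g$. Take $u=u_s+\mu w$, with $\mu$ chosen so that $\EE uV=\gamma\hat gg$. Since $\EE VW_+=0$,
\[
|\EE u_sV|=\frac{|\EE V(W-s)_+|}s\le\|V1_{W>s}\|\sqrt{\frac{2Q(s)}s}.
\]
Thus $s\mu^2=o(\hat g)$. It follows that $0\le u\le1$ and $J(u,1/s)=Q(s)+\beta^2\delta/(2s)+o(\hat g)\le\hat gg$. By Lemma~\ref{lem:J}(b), $u$ is feasible, and again $\EE H(u)=\Psi(s)+O(\hat g^{1/4})$.

The error $\hat g^{1/4}$ is $o(h)$. It remains to maximize the eventually decreasing function $\Psi$ over $s\ge(1-o(1))\hat s$, subject to the constraint in \eqref{eq:scalar}. For $s=\hat s+v/\hat s$ with $v$ bounded, \eqref{eq:asym} gives
\[
Q(s)/\hat g=e^{-v}+o(1),\qquad (\Psi(s)-\Psi(\hat s))/h=-v+o(1).
\]
The constraint becomes $e^{-v}+\lambda\le g$. It fails if $v\to-\infty$, while the rescaled value tends to $-\infty$ if $v\to+\infty$. This proves the first limit. For $s=v\hat s$ with $v>1$ fixed, we have $Q(s)/\hat g\to0$ and $\Psi(s)/\Psi(\hat s)\to1/v$. The constraint becomes $\lambda/v\le g$, which proves the second.
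\end{proof}

\subsection{The squared hinge}

Now $cW_+$ lies in the domain of $H$, and
\[
\EE H(cW_+)=f_*\big(1-(1-c/c_*)^2\big).
\]
The variables $W_+$ and $V1_{W>0}$ are orthogonal. Let $\xi$ be the residual of $1_{W>0}$ after projection onto their span, so that
\begin{equation}\label{eq:xi}
1_{W>0}=c_*W_++b\,V1_{W>0}+\xi
\end{equation}
for a constant $b$. Then $a=c_*\|\xi\|^2/2$. This is positive, because a linear function of $(V,Z)$ cannot equal $1$ on a half-plane.

\begin{proposition}\label{prop:hinge}
For fixed $g>0$ with $g\ne\lambda$,
\[
\frac{\cD_r(\hat gg)-f_*}{\sqrt{a\hat g}}\to\begin{cases}2\sqrt{g-\lambda},&g>\lambda,\\-\infty,&g<\lambda.\end{cases}
\]
If $\lambda>0$, then also $\cD_r(\hat gg)\to f_*\big(1-(1-g/\lambda)_+^2\big)$.
\end{proposition}

\begin{proof}
The hypothesis on $r$ reads $c_*\beta^2\delta/2=(\lambda+o(1))\hat g$. Let $u\ne0$ be feasible with $\EE H(u)\ge0$. Then $\|u\|\le2$, so the number $c$ in Lemma~\ref{lem:J}(a) is bounded, and
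\begin{equation}\label{eq:hingefeas}
\frac{\|u-cW_+\|^2}{2c}+\EE uW_-\le\hat g\Big(g-\frac{\lambda c}{c_*}+o(1)\Big).
\end{equation}
In particular $\EE H(u)=\EE H(cW_+)+o(1)$ and $\lambda c/c_*\le g+o(1)$. Conversely, if $c>0$ is fixed and $\lambda c/c_*<g$, then $cW_++\mu w$ is feasible for some $\mu=O(\hat g)$, by Lemma~\ref{lem:J}(b). This proves the second limit, and with it the case $g<\lambda$ of the first.

Let $g>\lambda$. For the upper bound we may assume $c\to c_*$, since otherwise $\EE H(u)$ stays below $f_*$ by a constant. Concavity of $H$ and the identity $\EE(1-c_*W_+)W_+=0$ give $\EE H(u)-f_*\le\EE(1-c_*W_+)u$. By \eqref{eq:xi}, this upper bound equals
\[
\EE\,\xi(u-cW_+)+b\,\EE uV+\EE\,u(1-bV)1_{W\le0}.
\]
By \eqref{eq:hingefeas}, the first term is at most $\|\xi\|\sqrt{2c_*\hat g(g-\lambda+o(1))}$. The second is $O(\hat g)$. For the third, \eqref{eq:hingefeas} shows that $\hat g^{-1/2}u1_{W\le0}$ is bounded in $L^2$ and tends to zero in probability. It therefore tends to zero weakly in $L^2$, and the third term is $o(\sqrt{\hat g})$. Since $\|\xi\|\sqrt{2c_*}=2\sqrt a$, the upper bound follows.

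For the lower bound, approximate $\xi$ in $L^2$ by a bounded $\xi'$ that is orthogonal to $V$ and $W$ and is supported on $\{W>\kappa\}$ for some $\kappa>0$. This is possible because a dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. Fix $g'\in(\lambda,g)$ and take
\[
u=c_*W_++\sqrt{2c_*\hat g(g'-\lambda)}\;\frac{\xi'}{\|\xi'\|}+\mu w,\qquad \mu=\frac{\gamma\hat gg}{\EE wV}.
\]
For small $\hat g$ we have $u\ge0$ and $J(u,c_*)=\hat g(g'+o(1))$, so $u$ is feasible. Moreover,
\[
\EE H(u)-f_*=\sqrt{2c_*\hat g(g'-\lambda)}\;\frac{\EE\xi\xi'}{\|\xi'\|}+O(\hat g).
\]
Let $\xi'\to\xi$ and $g'\to g$.
\end{proof}

\subsection{Halting times and rates}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Propositions~\ref{prop:logistic} and \ref{prop:hinge} verify \eqref{eq:dualhyp} with the following units. In each case $\hat\rho\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
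\begin{tabular}{lllll}
\toprule
Case&$\hat f$&$\hat g\hat\rho$&$-P'(\rho)$&$t_*$\\
\midrule
Logistic, $\lambda<1$&$\Psi(\hat s)$&$h$&$(\rho^{-1}+\lambda)_+$&$\Phi_1(\lambda)$\\
Logistic, $\lambda>1$&$0$&$\Psi(\hat s)$&$\lambda1_{\rho<1/\lambda}$&$\lambda^{-2}$\\
Squared hinge, $\lambda<1$&$f_*$&$\sqrt{a\hat g}$&$(\rho^{-2}+\lambda)_+$&$\Phi_2(\lambda)$\\
Squared hinge, $\lambda>1$&$0$&$2f_*$&$\lambda(1-\lambda\rho)_+$&$\lambda^{-2}\log\lambda$\\
\bottomrule
\end{tabular}
\end{center}
In each row, integrating $\varrho'=-P'(\varrho)$ shows that $\varrho'>1$ before time $t_*$ and $\varrho'<1$ after it. Since $g_k$ is nonincreasing, Theorem~\ref{thm:reduction} gives
\[
\alpha\tau_\eps\sim t_*\frac{\hat\rho}{\hat g}=t_*\frac{\hat g\hat\rho}{\eps}.
\]
These are the four formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates} for GD]
Take $r=r_c$, so that $\lambda=0$, and choose $\hat g=\hat g(k)$ with $\alpha k\hat g/\hat\rho\to1$. For the logistic loss, $P(\rho)=-1-\log\rho$ and $\varrho(t)=\sqrt{2t}$. Here $\hat s^2\sim\log k$, so $\Psi(\hat s)\sim\Lambda(k)$ and $h\sim\Lambda(k)/\log k$. For the squared hinge, $P(\rho)=1/\rho$ and $\varrho(t)=(3t)^{1/3}$. Theorem~\ref{thm:reduction} now gives the first three rows of Table~\ref{tab}.

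For the training error, apply Lemma~\ref{lem:rep}(c) at $\xx_k$, and write $M=M_{\xx_k}$ and $u=-\ell'(M)$. As $d\to\infty$, the misclassified fraction lies between $\Pr(M<0)-o(1)$ and $\Pr(M\le0)+o(1)$.

For the logistic loss these two probabilities are $\Pr(u>\frac12)$ and $\Pr(u\ge\frac12)$. By \eqref{eq:feasible}, there is $s\to\infty$ with $\|u-u_s\|^2=O(g_k)=O(k^{-1/2})$. Also $\EE H(u)=f_k+O(g_k\rho_k)\sim\Lambda(k)$. Hence $\Psi(s)\sim\Lambda(k)$, and \eqref{eq:asym} gives $s^2\sim\log k$. For fixed small $\kappa>0$, Chebyshev's inequality places both probabilities between
\[
\Pr\big(W>(\tfrac12+\kappa)s\big)-O(k^{-1/2})\qquad\text{and}\qquad\Pr\big(W>(\tfrac12-\kappa)s\big)+O(k^{-1/2}).
\]
Since $\log\Pr(W>z)\sim-z^2/2$, they equal $k^{-1/8+o(1)}$.

For the squared hinge the two probabilities are $\Pr(u>1)$ and $\Pr(u\ge1)$. Here $\EE H(u)\to f_*$, so \eqref{eq:hingefeas} forces $\|u-c_*W_+\|\to0$. Both probabilities therefore tend to $\Pr(W>1/c_*)$.
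\end{proof}

\begin{remark}[Away from the threshold]\label{rem:off}\rm
If $r<r_c$ is fixed, then $\Gamma(\gamma',\beta')-\delta\beta'^2$ is bounded below by a positive constant. Lemma~\ref{lem:slack} shows that $\rho_k$ is bounded, and \eqref{eq:chord} gives $g_k=O(1/k)$. If $r>r_c$ is fixed, then $N_r(u)\ge\beta(\sqrt r-\sqrt{r_c})\|u\|$. Jensen's inequality gives $\cD_r(g)=O(g\log(1/g))$ for both losses. Proposition~\ref{prop:profile} with $g=1/k$ then provides a point of norm $O(\log k)$ and loss $O(k^{-1}\log k)$. By Lemma~\ref{lem:gd}, $f_k=O(k^{-1}\log^2k)$ and $g_{2k}^2\le f_k/(\alpha k)=O(k^{-2}\log^2k)$.
\end{remark}

\appendix
\section{Other gradient-based methods}\label{app}

We now complete the proof of Theorem~\ref{thm:rates}. At $r=r_c$, the limits \eqref{eq:hyp} established in Section~\ref{sec:rates} give, as $\rho\to\infty$,
\begin{equation}\label{eq:tail}
\cP_{r_c}(\rho)\sim\Lambda(\rho^2)\quad\text{(logistic)},\qquad \cP_{r_c}(\rho)-f_*\sim a/\rho\quad\text{(squared hinge)}.
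\end{equation}

\subsection{Nesterov's accelerated method}

The method is $\xx_{k+1}=\bm w_k-\alpha\nabla\bar f(\bm w_k)$ and $\bm w_{k+1}=\xx_{k+1}+\frac k{k+3}(\xx_{k+1}-\xx_k)$, with $\bm w_0=\bm0$. We use the potential of \cite{BT} with an arbitrary comparison point $\zz$. Let $F=\bar f-\inf\bar f$ and $t_k=(k+1)/2$. Put $\vv_0=\bm0$ and $\vv_k=t_k\xx_k-(t_k-1)\xx_{k-1}$.

Apply \eqref{eq:evi} to the step from $\bm w_k$, with comparison point $(1-t_{k+1}^{-1})\xx_k+t_{k+1}^{-1}\zz$. Multiply by $t_{k+1}^2$, and use convexity and $t_{k+1}^2-t_{k+1}\le t_k^2$. Since $t_1=1$, summation gives
\[
t_k^2F(\xx_k)+\frac{\|\vv_k-\zz\|^2}{2\alpha}\le\frac{k(k+3)}4F(\zz)+\frac{\|\zz\|^2}{2\alpha}.
\]
This also bounds $\rho_k$, because $\xx_k$ is a convex combination of $\vv_1,\dots,\vv_k$.

For the logistic loss, let $\zz$ minimize $\bar f$ on the ball of radius $k/\log k$. By \eqref{eq:tail}, $f_k\le(1+o(1))\Lambda(k^2)$ and $\rho_k\le Ck$. In the other direction, $f_k\ge\cP_{r_c}(Ck)\sim\Lambda(k^2)\sim\Lambda(k)/\sqrt2$.

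For the squared hinge, use the radius $k^{2/3}$. Then $f_k-f_*\le Ck^{-2/3}$ and $\rho_k\le Ck^{2/3}$, and \eqref{eq:tail} gives the matching lower bound. \qed

\subsection{A lower bound for all step sizes and momentum parameters}

Consider the logistic loss and any iterate computed with $k$ gradients. Let $\rho$ be its norm. We may assume that its limiting loss is at most $\log2$. It suffices to show that $\rho\le k^{4+o(1)}$, since \eqref{eq:tail} then gives
\[
f_k\ge(1-o(1))\Lambda(k^8)\sim\Lambda(k)/\sqrt8 .
\]

Assume that $\rho$ is large, and let $\xx$ be the normalized iterate. By Lemmas~\ref{lem:slack} and \ref{lem:threshold}, for $\Delta=C\log\rho/\rho$ we have $\|S\|\le\sqrt\Delta$ and $|\Pr(W_\xx>0)-r_c|\le\sqrt\Delta$. For $1\le j\le k+1$ put
\[
\theta_j^2=\sum_{i\ge j}\omega_i^2,\qquad X=-\sum_{i\ge j}\omega_iZ_i,\qquad Y=W_\xx-X .
\]
Because $\bm\Theta$ is upper triangular, $U_\xx$ lies within $\sqrt{r_c}\,\theta_{j+1}$ of the $\mathcal F_j$-measurable variable $\sum_{i\le j}(\bm\Theta\oo)_iU_i$. If $G\in\mathcal F_j$, then $X1_G$ is orthogonal to that variable. Gaussian integration by parts gives $\EE(W_\xx)_+X1_G=\theta_j^2\Pr(\{W_\xx>0\}\cap G)$. By Cauchy--Schwarz,
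\[
\sqrt{r_c}\,\theta_{j+1}\ge\theta_j\,\frac{\Pr(\{W_\xx>0\}\cap G)}{\sqrt{\Pr(G)}}-\sqrt\Delta .
\]

Taking $G$ to be the whole space gives $\theta_{j+1}\ge\theta_j/C-C\sqrt\Delta$. If $\theta_j\le\frac12$, take $G=\{Y>0\}$. The variable $Y$ then has bounded density, so both probabilities above equal $r_c+O(\theta_j+\sqrt\Delta)$. Hence
\[
\theta_{j+1}\ge\theta_j-C(\theta_j^2+\sqrt\Delta),
\]
and this holds trivially when $\theta_j>\frac12$.

The numbers $b_j=\theta_j+\Delta^{1/4}$ therefore satisfy $b_{j+1}\ge b_j/C$ and $b_j-b_{j+1}\le Cb_j^2$. Together these give $1/b_{j+1}-1/b_j\le C$. Since $b_1\ge\beta/2$ and $b_{k+1}=\Delta^{1/4}$, we conclude that $\Delta^{-1/4}\le Ck$. Thus $\rho/\log\rho\le Ck^4$, as required. \qed

\end{document}
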